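# Survival and refutation in models of misspecified learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent with a wrong model can converge to a self-confirming equilibrium, where she predicts outcomes perfectly and acts suboptimally. We ask whether her own data ever expose the model. We study smooth problems with continuous actions, strictly concave perceived payoffs, and interior solutions, in which every action identifies the finite-dimensional parameter. For any discount factor below one, we characterize exactly which models can survive statistical testing forever, and at which beliefs. A single sequential test, which does not depend on the truth, refutes all other models with probability one. If there are countably many self-confirming beliefs and the action responds to beliefs in every direction, then almost surely either the test rejects or the action converges to a critical point of the *true* payoff. The evidence comes from the vanishing fluctuations of the agent's own action. In a one-dimensional normal model, it accumulates slowly unless beliefs are strongly self-reinforcing.

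**Keywords.** Misspecified model, Bayesian learning, self-confirming equilibrium, sequential testing.

**JEL classification.** C12, D83.

## 1. Introduction

Economists often explain persistent mistakes as the result of Bayesian learning within a wrong model. Such explanations typically rest on two premises: that learning converges, and that the agent never discards her model. Heidhues, Kőszegi, and Strack (2021, henceforth HKS) establish the first in a one-dimensional environment with continuous states and actions. The usual defense of the second is that the limit is often self-confirming. In the pricing example of HKS, a firm that misjudges the slope of demand ends up charging too much, yet at that price it predicts the distribution of sales exactly. It seems that nothing could ever make this firm doubt its model. With finitely many actions and parameters, a version of this reasoning is a theorem (Ba 2022).

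This paper shows that the reasoning fails when actions respond smoothly to beliefs, and determines what replaces it. After $t$ periods, a learner is still uncertain on the scale $t^{-1/2}$, and her action fluctuates on that scale. These fluctuations are small experiments that she did not plan. Each carries information of order $1/t$ about the effect of her action, so together they carry infinite information. Whether they refute her model is nevertheless a delicate question, because she may be able to attribute their effects to the parameter that she is still learning.

Section 2 discusses earlier work, and Section 3 sets out the framework. The action and the parameter have any finite dimension, and the agent has any discount factor below one. Her model is either the normal model of HKS or a smooth family on compact sets in which every action identifies the parameter. Her perceived payoff is smooth and strictly concave, and optimal actions and self-confirming beliefs are interior. The true outcome distribution has full support and is smooth in the action. We do not assume that learning converges.

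Section 4 contains the main result. We construct one sequential test, of arbitrarily small size, that depends only on the agent's statistical model. Almost surely, if this test never rejects, then beliefs converge to a point that we call *concealed*. Such a point is self-confirming, and small belief changes around it split into two orthogonal kinds. Changes of the first kind induce actions whose effects the model gets right to first order. Changes of the second kind are exactly self-fulfilling to first order. We show that a set of concealed points with $k$ self-fulfilling directions is reached without rejection with positive probability if and only if it has positive $k$-dimensional measure. No other test eliminates such a set, even one designed with knowledge of the truth.

The characterization has a strong economic implication. Suppose that there are countably many self-confirming beliefs and that belief changes can move the action in every direction. Then almost surely, either the model is rejected in finite time or the action converges to a point satisfying the true first-order condition. If the true payoff is concave, a false model can therefore survive only by recommending an optimal action.

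Section 5 gives two extensions. Under the same conditions, an agent who cycles through finitely many models, one of them correct, and drops each upon rejection reaches a true critical point with probability one, even if she is myopic. We also compute the speed of refutation in the one-dimensional normal model with additive misperception. It can be very slow: in the pricing example, the Bayes factor against the firm's model grows like $t^{1/6}$. It is much faster when the feedback from beliefs to perceived signals exceeds one half.

Section 6 presents applications, and Section 7 concludes. All proofs are in the Appendix.

## 2. Related literature

Esponda and Pouzo (2016) define Berk–Nash equilibrium, the steady state of misspecified learning, which relaxes self-confirming equilibrium (Fudenberg and Levine 1993). HKS, Esponda et al. (2021), Fudenberg et al. (2021), and Frick et al. (2023) study when learning reaches such states. In these papers the agent never questions her model.

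The closest question to ours is that of Ba (2022). With finite action and parameter sets, she shows that a model can persist against every competitor in a Bayes-factor comparison if and only if it has a self-confirming equilibrium that absorbs play with positive probability. The equilibrium action may be suboptimal. When actions respond smoothly to beliefs, play is not absorbed, and we obtain a different answer. Cho and Kasa (2015) use large deviations to study which model is used most often under constant-gain learning and repeated testing. Gagnon-Bartsch et al. (2020) explain persistence through limited attention, and Fudenberg and Lanzani (2023) study it through evolution. Our switching procedure follows the idea of Foster and Young (2003).

The statistical mechanism has a long history. Lai and Robbins (1979, 1981) show that the squared errors of a stochastic approximation scheme sum to order $\log t$, and that this variation can identify the slope of a regression function. Bray and Savin (1986) ask, largely through simulations, whether least-squares learners would notice their misspecification. Christopeit and Massmann (2018) derive rates for estimating the feedback coefficient in a linear learning model. The growth rates behind our Theorem 2, including the threshold one half, belong to this line of work. The observation that matching a level and a slope delivers the true first-order condition underlies the results of Besbes and Zeevi (2015), whose seller perturbs prices deliberately. Our contribution is Theorem 1: a test that works against all admissible truths at once, and a matching description of everything that no test can eliminate. The test inverts confidence sequences (Darling and Robbins 1967), and the converse uses a theorem of Kabanov et al. (1977).

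Finally, Kaji et al. (2026) show that a correctly specified Bayesian who learns an intercept and a slope under a smooth, responsive rule generally fails to learn them. In their setting, a single action does not identify the parameter, and the total variation in actions stays finite. Our agent's model is identified at each action, and the variation diverges.

## 3. Learning environment

### 3.1 Setup

**The objective environment.** In period $t=1,2,\dots$, the agent chooses $a_t$ from a convex set $A\subset\mathbb R^n$ with nonempty interior. She observes an outcome $y_t$ in a Borel subset $Y$ of a Euclidean space and receives $u(a_t,y_t)$. Given the past, $y_t$ has density $q(\cdot|a_t)>0$ with respect to a $\sigma$-finite measure $\nu$. The true expected payoff is $U(a)=\int u(a,y)q(y|a)\,d\nu$. All primitives are Borel measurable.

**The agent's subjective beliefs.** The agent believes that the density is $q_\theta(\cdot|a)>0$ for some $\theta\in\Theta\subset\mathbb R^d$. Her prior is $\mu_0$, her posterior after period $t$ is $\mu_t$, and its mean is $\theta_t$. We write $\ell(\theta,a,y)=\log q_\theta(y|a)$ and denote the Fisher information about $\theta$ by $I(\theta,a)$. Her perceived payoff is
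$$M(a,\theta)=\int u(a,y)q_\theta(y|a)\,d\nu .$$

**Assumption 1.** One of the following holds.

(i) *Normal case.* $\Theta=Y=\mathbb R^d$, $q_\theta(\cdot|a)$ is the density of $\mathcal N(\theta,\Sigma)$ for a fixed positive definite $\Sigma$, and the prior is a nondegenerate normal distribution.

(ii) *Compact case.* $\Theta$ and $A$ are compact and convex with nonempty interiors, and the prior has a positive Lipschitz density on $\Theta$. For each $a$, distinct parameters give distinct outcome distributions, and $I(\theta,a)$ is positive definite. The function $\ell$ is $C^3$ in $(\theta,a)$. Its derivatives of orders one to three are bounded by a function $h(y)\ge1$ such that $\sup_{\theta,a}\int e^{ch}q_\theta(\cdot|a)\,d\nu<\infty$ for some $c>0$.

**Assumption 2.** $M$ is $C^3$, $M_{aa}$ is negative definite, and $M(\cdot,\theta)$ has a maximizer $a^*(\theta)$ in the interior of $A$ for every $\theta$. The moment $\int u^2q_\theta\,d\nu$ is locally bounded in $(a,\theta)$. In the normal case, $M$ and its derivatives up to order three grow at most exponentially in $|\theta|$, locally uniformly in $a$.

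The agent discounts by $\delta\in[0,1)$. We assume that she has a Borel pure strategy that is subjectively optimal after every history, and we fix one. In the normal case she regards all actions as equally informative, and optimality means maximizing the current expected payoff.

**Definition 1** (Self-confirming parameter). A parameter $\theta$ is *self-confirming* if $q(\cdot|a^*(\theta))=q_\theta(\cdot|a^*(\theta))$ $\nu$-almost everywhere.

**Assumption 3.** The map $a\mapsto\sqrt{q(\cdot|a)}$ is $C^2$ from the interior of $A$ into $L^2(\nu)$, and $\int u^2q\,d\nu$ is locally bounded in $a$. No self-confirming parameter lies on the boundary of $\Theta$.

Up to these regularity conditions, the basic model of HKS is the normal case with $d=n=1$. There, output is $Q(a,b)$ for a normal shock $b$, while the agent believes that it is $\tilde Q(a,b)$. Our outcome $y$ is the shock that she infers, defined by $\tilde Q(a,y)=Q(a,b)$, and $u=\tilde Q$.

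### 3.2 Preliminaries

The agent's strategy induces a true distribution $\mathbb P$ over infinite histories, which we call paths. For each $\theta$, it also induces the distribution $\mathbb P_\theta$ that would prevail if her model were correct with that parameter.

**Definition 2** (Test). A *test of size $\alpha$* is a stopping time $\tau$ such that $\mathbb P_\theta(\tau<\infty)\le\alpha$ for all $\theta\in\Theta$. The model is rejected in period $\tau$ and *survives* if $\tau=\infty$.

A test uses only the actions and outcomes that the agent generates anyway, and $\alpha$ bounds the probability of ever rejecting a correct model.

By the implicit function theorem, $a^*$ is $C^2$. Write $I(\theta)=I(\theta,a^*(\theta))$, and let $\tilde O(\cdot)$ denote a bound that holds up to a power of $\log t$. The following lemma describes the agent's behavior when her model is right.

**Lemma 1** (Actions and belief errors). *Under Assumptions 1 and 2, for every interior $\theta$, $\mathbb P_\theta$-almost surely*
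$$a_{t+1}=a^*(\theta_t)+\tilde O(1/t)\qquad\text{and}\qquad \frac1{\log t}\sum_{s\le t}(\theta_s-\theta)(\theta_s-\theta)^\top\to I(\theta)^{-1}.$$

Thus deliberate experimentation is square summable, even for a patient agent, while her belief errors are not.

## 4. Survival of the agent's model

Fix a self-confirming $\theta$, and move the agent's belief slightly in a direction $v\in\mathbb R^d$. This has two effects. She revises her prediction for the original action by
$$S_\theta v=\frac{d}{d\epsilon}\,q_{\theta+\epsilon v}\big(\cdot\,|a^*(\theta)\big)\Big|_{\epsilon=0}.$$
She also changes her action. The part of the resulting change in outcomes that her model misses is the *neglected feedback*
$$F_\theta v=\frac{d}{d\epsilon}\Big[q\big(\cdot\,|a^*(\theta+\epsilon v)\big)-q_\theta\big(\cdot\,|a^*(\theta+\epsilon v)\big)\Big]\Big|_{\epsilon=0}.$$
Both derivatives are taken in $L^1(\nu)$. The subspace of *self-fulfilling directions* is
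$$T_\theta=\{v:F_\theta v=S_\theta v\}.$$
In these directions, the neglected feedback produces exactly the change that the revised belief predicts.

**Definition 3** (Concealed parameter). A self-confirming $\theta$ is *concealed of order $k$* if $\dim T_\theta=k$ and $F_\theta v=0$ for every $v$ orthogonal to $T_\theta$ in the inner product $v^\top I(\theta)w$. We denote the set of such parameters by $Z_k$. A parameter in $Z_0$ is called *tangent*.

Since $S_\theta$ is injective, a self-confirming parameter is tangent exactly when $F_\theta=0$. Let $\mathcal H^k$ denote $k$-dimensional Hausdorff measure. In particular, $\mathcal H^0$ counts points and $\mathcal H^1$ measures length.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every $\alpha\in(0,1)$ there is a test $\tau_\alpha$ of size $\alpha$, depending only on the family $(q_\theta)$, such that the following statements hold for every truth satisfying Assumption 3.*

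(i) *$\mathbb P$-almost surely on $\{\tau_\alpha=\infty\}$, beliefs concentrate at a point $\theta_\infty=\lim_t\theta_t\in Z_0\cup\dots\cup Z_d$, and $a_t\to a^*(\theta_\infty)$.*

(ii) *If $B\subset Z_k$ is Borel and $\mathcal H^k(B)=0$, then $\mathbb P(\tau_\alpha=\infty,\ \theta_\infty\in B)=0$.*

(iii) *If $B\subset Z_k$ is Borel and $\mathcal H^k(B)>0$, then every test $\tau$ of size less than one satisfies $\mathbb P(\tau=\infty,\ \theta_t\text{ converges to a point of }B)>0$.*

*Consequently, if $\mathcal H^k(Z_k)=0$ for all $k=0,\dots,d$, then $\tau_\alpha$ rejects with probability one. Otherwise no test of size less than one does.*

The condition involves only the static problem. Neither the prior nor the discount factor affects whether the model can survive, or where. In the usual case of isolated equilibria, only tangent parameters remain, and this restricts behavior sharply.

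**Corollary 1** (Refutation or optimality). *Suppose that Assumptions 1–3 hold, that there are at most countably many self-confirming parameters, and that the Jacobian $Da^*$ has rank $n$ at each of them. Then almost surely either $\tau_\alpha<\infty$, or $a_t$ converges to an action $a_\infty$ with $\nabla U(a_\infty)=0$. In the latter event, if $U$ is concave, then $a_\infty$ maximizes $U$ and $\sum_{s\le t}[U(a_\infty)-U(a_s)]=O(\log t)$.*

In the setting of HKS, every self-confirming parameter is one of their stationary points, and their assumptions make these finite in number. The rank condition holds if $\tilde Q_{ab}$ has a strict sign.

To see the idea behind Theorem 1, take the one-dimensional normal case, and suppose that in truth $y_t=m(a_t)+\epsilon_t$ with $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\Sigma=\sigma^2$. A parameter is self-confirming if the mean surprise $g(\theta)=m(a^*(\theta))-\theta$ vanishes. There $F_\theta=\rho S_\theta$, where
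$$\rho=m'(a^*(\theta))\,a^{*\prime}(\theta)=1+g'(\theta). \tag{1}$$
If the model survives, the data must look like a sample from some $\mathbb P_\theta$. With $z_t=\theta_t-\theta$, this requires
$$\sum_{s<t}z_s^2\sim\sigma^2\log t\qquad\text{and}\qquad\sum_{s<t}z_s(y_{s+1}-\theta)=o(\log t).$$
In truth, $y_{s+1}-\theta\approx\rho z_s+\epsilon_{s+1}$. It is tempting to conclude that $\rho=0$. But the limit $\theta$ depends on future shocks, so $z_s$ may be correlated with $\epsilon_{s+1}$. What is known in period $s$ is $g(\theta_s)\approx(\rho-1)z_s$, and hence $(\rho-1)\sum_{s<t}z_s\epsilon_{s+1}=o(\log t)$. Together, these relations give $\rho(\rho-1)=0$.

If $\rho=0$, the remaining prediction errors are square summable, and no test can be sure to detect them. If $\rho=1$, each signal is centered almost exactly at the current belief. As in Pólya's urn, the data then look as if a parameter had been drawn from a density at the outset. This deceives every test. It also gives the limit a continuous distribution, which explains why such points matter only if they have positive length.

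## 5. Extensions

### 5.1 Switching between models

Suppose that the agent has a finite list of models, each with its own prior. She uses one as if she would keep it forever and monitors it with $\tau_\alpha$. Upon rejection, she discards her data and starts afresh with the next model, returning to the first after the last.

**Corollary 2.** *Suppose that every model on the list satisfies the hypotheses of Corollary 1, and that at least one has a tangent parameter, as a correctly specified model does. Then almost surely the agent switches finitely often and her action converges to a critical point of $U$. If $U$ is concave, the limit is optimal.*

The result covers a completely myopic agent, who never sacrifices current payoff for information, even when every wrong model on her list has a stable self-confirming equilibrium.

### 5.2 The speed of refutation

Return to the one-dimensional example of Section 4. Compare the agent's model with a simple rival that adds her own action as a regressor: $y_t=\theta+\beta a_t+\epsilon_t$, with a nondegenerate normal prior on $(\theta,\beta)$. The rival need not be correct. Let $\mathrm{BF}_t$ be its Bayes factor against the agent's model, while she continues to act on the latter.

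**Theorem 2.** *Consider the normal case with $d=n=1$ and $\Sigma=\sigma^2$ under Assumption 2. Let $y_t=m(a_t)+\epsilon_t$, where $m$ is $C^2$ and the $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$. Let $\theta^*$ be self-confirming with coefficient $\rho\ne0$ in (1). Almost surely on $\{\theta_t\to\theta^*\}$,*
$$\log \mathrm{BF}_t=\begin{cases}\Big(\dfrac{\rho^2}{2(1-2\rho)}+o(1)\Big)\log t&\text{if }\rho<1/2,\\[2mm] t^{\,2\rho-1+o(1)}&\text{if }1/2<\rho<1.\end{cases}$$
*The same formulas hold for the log-likelihood ratio $\Lambda_t$ of $\mathbb P$ to $\mathbb P_{\theta^*}$ over the first $t$ periods.*

The last statement limits the speed of all tests, because any test of size $\alpha$ satisfies $\mathbb P(\tau\le t,\ \Lambda_t\le c)\le\alpha e^c$.

The coefficient $\rho$ also measures the agent's mistake. Since $U(a)=M(a,m(a))$, we have $\rho=a^{*\prime}U'/M_\theta$ at the equilibrium whenever $M_\theta\neq0$. Evidence therefore accumulates very slowly when the neglected marginal payoff is small or the action barely responds to beliefs.

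## 6. Economic applications

We first revisit three examples of HKS, taking their primitives to be smooth enough for our assumptions. Each has the form $y_t=m(a_t)+\epsilon_t$.

**A wrong demand model.** True demand is $6-3a+\epsilon$ in the relevant range, and the firm believes that it is $\theta-a+\epsilon$. Costs are zero and we leave the price unrestricted, so $a^*(\theta)=\theta/2$. HKS show that beliefs converge to $\theta^*=3$, the unique self-confirming parameter. Here $m(a)=6-2a$ and $\rho=-1$. The model is therefore rejected with probability one, although its limiting prediction is perfect. By Theorem 2, $\mathrm{BF}_t=t^{1/6+o(1)}$, so the firm may wait a very long time.

**Neglected equilibrium feedback.** A representative agent sets $a^*(\theta)=\theta$ and overlooks an effect $m(a)$ of her action on the economy. The function $m$ is odd and bounded, with $m'>0$, $m'(0)>1$, and $m''(a)<0$ for $a>0$. There are three self-confirming parameters and none is tangent, so the model is rejected almost surely. At the two stable ones, which HKS interpret as exuberance and pessimism, $\rho\in(0,1)$. The log Bayes factor grows like a power of $t$ if the multiplier $1/(1-\rho)$ exceeds two, and logarithmically if it is below two.

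**A misunderstood technology.** A farmer's profit is $k(a)e^b-ca$, but she believes that it is $\tilde k(a)e^b-ca$. Then $m(a)$ equals $\log(k(a)/\tilde k(a))$ plus a constant, and $a^{*\prime}>0$. With finitely many self-confirming parameters, her model can survive if and only if $k'/k=\tilde k'/\tilde k$ at one of the corresponding input levels. She may be permanently wrong about productivity and about the returns to other input levels. She must be right about the output elasticity at the level she chooses.

**Self-fulfilling beliefs.** Countability cannot be dropped from Corollary 1. Let $u(a,y)=ay-a^2/2$, so that $a^*(\theta)=\theta$, and let $m(a)=a$ on $[1,2]$. Effort raises productivity, but the agent takes productivity as given. Then $(1,2)\subset Z_1$. Under any test of size less than one, she keeps her model and converges to an action in $(1,2)$ with positive probability, although $U'(a)=a>0$ there.

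**Several fundamentals.** Take the normal case in any dimension, with $y_t=m(a_t)+\epsilon_t$ and $\epsilon_t\sim\mathcal N(0,\Sigma)$. At a self-confirming parameter, let $R=Dm\,Da^*$. Then $F_\theta=S_\theta R$, so the parameter is concealed exactly when $R^2=R$ and $R\Sigma$ is symmetric. Its order is the rank of $R$. Eigenvalues alone thus do not decide survival: an oblique projection is detectable.

## 7. Conclusion

Under the conditions of Corollary 1, a wrong model that leaves a first-order gain unexploited is eventually contradicted by the data it generates. A permanent mistake of this kind therefore requires something else. The agent may fail to examine her records, her action may not respond to her beliefs in the relevant direction, or a continuum of beliefs may be self-fulfilling. Theorem 2 adds that a mistake can be very durable without being permanent.

Two questions remain open. We assume that each action identifies the parameter, and the results of Kaji et al. (2026) suggest that the answer changes without this assumption. We also consider a single agent. In a game, the fluctuations of each player's action would generate evidence about the other players' models as well.

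## Appendix: Proofs

The letters $c,C$ denote positive constants that may change from line to line. In statements about a fixed path, constants may depend on that path.

In the compact case, the bound on first derivatives gives
$$q_{\theta'}(y|a')\le q_\theta(y|a)\exp\big(C|(\theta',a')-(\theta,a)|\,h(y)\big). \tag{2}$$
Together with the exponential moment of $h$, this justifies differentiation under the integral sign. In particular, $\sqrt{q_\theta(\cdot|a)}$ is $C^2$ as a map into $L^2(\nu)$, $I$ is Lipschitz, $\nabla_\theta\ell$ has mean zero, and $\nabla^2_\theta\ell$ has mean $-I$. In the normal case these facts hold locally, with $h(y)=C(1+|y|)$.

We write $L_t(\theta)=\sum_{s\le t}\ell(\theta,a_s,y_s)$, $w_s=\nabla_\theta\ell(\theta,a_s,y_s)$, and $W_t=\sum_{s\le t}w_s$.

### A.1 The test

Let $\Psi$ be the set of indicators of a countable algebra generating the Borel sets of $Y$. List as $f_1,f_2,\dots$ the following functions of $(\theta,a,y)$:

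(a) the $d$ coordinates of $\nabla_\theta\ell$, which come first;

(b) the entries of $\nabla_\theta\ell\,\nabla_\theta\ell^\top$ and of $\nabla_\theta^2\ell$;

(c) the functions $\psi\in\Psi$;

(d) in the compact case, $h$ and the differences $\ell(\theta',a,y)-\ell(\theta,a,y)$ for $\theta'$ in a countable dense subset of $\Theta$.

For each $f$, let $\bar f(\theta,a)=\int f\,q_\theta(\cdot|a)\,d\nu$. Both $f$ and $\bar f$ are continuous in $\theta$, and the fourth moment of $f$ under $q_\theta(\cdot|a)$ is bounded uniformly in $(\theta,a)$. Put $\xi^f_s=f(\theta,a_s,y_s)-\bar f(\theta,a_s)$ and $\lambda_t=(\log(t+1))^{3/4}$. Define
$$X^f_t=\sum_{s\le t}\xi^f_s,\qquad \hat X^f_t=\sum_{s\le t}\frac{W_{s-1}}{s}\,\xi^f_s,\qquad \Phi^f_t(\theta)=\max_{s\le t}\frac{|X^f_s|^2/s+|\hat X^f_s|}{\lambda_s}.$$
A path is *$\theta$-typical* if $\Phi^f_\infty(\theta)<\infty$ for every $f$ on the list.

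**Lemma 2.** *$\mathbb P_\theta$-almost every path is $\theta$-typical. For each $\alpha$ there is a test $\tau_\alpha$ of size $\alpha$, depending only on $(q_\theta)$, such that every path with $\tau_\alpha=\infty$ is $\theta$-typical for some $\theta\in\Theta$.*

*Proof.* Under $\mathbb P_\theta$, both $X^f$ and $\hat X^f$ are martingales, and $\mathbb E_\theta|W_s|^2\le Cs$. The inequalities of Burkholder and Doob give
$$\mathbb E_\theta\max_{s\le t}|X^f_s|^4\le Ct^2,\qquad \mathbb E_\theta\max_{s\le t}|\hat X^f_s|^2\le C\log(t+1),$$
with constants independent of $\theta$ and of the strategy. Apply the first bound on the blocks $2^j\le s<2^{j+1}$ and the second on the blocks $2^j\le\log_2(s+1)<2^{j+1}$. This yields
$$\mathbb E_\theta\big[\Phi^f_\infty(\theta)^2\big]\le C\sum_{j\ge0}\big((j+1)^{-3/2}+2^{-j/2}\big)=:C_f<\infty,$$
which proves the first claim.

Choose $K_i$ with $C_{f_i}/K_i^2\le\alpha2^{-i}$, and let
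$$\Theta_t=\{\theta\in\Theta:\Phi_t^{f_i}(\theta)\le K_i\text{ for all }i\le t+d\},\qquad\tau_\alpha=\inf\{t\ge1:\Theta_t=\emptyset\}.$$
The function $\max_{i\le t+d}\Phi^{f_i}_t/K_i$ is continuous in $\theta$ and has compact sublevel sets. In the normal case, compactness holds because the functions in (a) bound $\Sigma^{-1}(y_1-\theta)$. Its minimum therefore equals its infimum over a countable dense set, so $\tau_\alpha$ is a stopping time. By Markov's inequality, the $\mathbb P_\theta$-probability that $\theta$ ever leaves $\Theta_t$ is at most $\alpha$. Finally, if $\tau_\alpha=\infty$, the $\Theta_t$ are nested nonempty compact sets, and the path is typical for any point of their intersection. □

### A.2 Beliefs and actions on typical paths

Throughout this subsection, fix $\theta\in\Theta$ and a $\theta$-typical path. The results do not involve the truth. Let $r_t=t^{-1/2}\log t$, and note that $|W_t|=o(tr_t)$. For a prior $\eta$ on $\Theta$, let $\eta_t$ be the posterior, which is proportional to $e^{L_t}\,d\eta$.

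**Lemma 3.** *If $\eta$ gives mass at least $cr^d$ to the ball of radius $r$ around $\theta$ for all small $r$, then*
$$\int_{|\theta'-\theta|>r_t}(1+|\theta'-\theta|^4)\,d\eta_t(\theta')=O(t^{-10}).$$
*In particular, $\theta_t-\theta=\tilde O(t^{-1/2})$ and $\int|\theta'-\theta|^4d\mu_t=\tilde O(t^{-2})$.*

*Proof.* We claim that for large $t$ and $\theta+v\in\Theta$,
$$L_t(\theta+v)-L_t(\theta)\ \begin{cases}\le-ct|v|^2&\text{if }|v|\ge r_t,\\ \ge-C&\text{if }|v|\le1/t.\end{cases} \tag{3}$$
In the normal case, the left side equals $W_t\cdot v-tv^\top\Sigma^{-1}v/2$, and the claim is immediate.

In the compact case, typicality gives $\sum_{s\le t}h(y_s)=O(t)$. Hence the functions $L_t/t$ are Lipschitz uniformly in $t$, which proves the lower bound. Taylor's theorem and the functions in (b) give
$$L_t(\theta+v)-L_t(\theta)=W_t\cdot v-\tfrac12v^\top\Big(\sum_{s\le t}I(\theta,a_s)+\tilde O(t^{1/2})\Big)v+O(t|v|^3). \tag{4}$$
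As $I$ is uniformly positive definite, the upper bound follows for $r_t\le|v|\le\epsilon$, for some fixed $\epsilon>0$.

For $|\theta'-\theta|\ge\epsilon/2$, the Kullback–Leibler divergence from $q_\theta(\cdot|a)$ to $q_{\theta'}(\cdot|a)$ is at least some $\kappa>0$, by identification, continuity, and compactness. By (d), $L_t(\theta')-L_t(\theta)\le-\kappa t+o(t)$ for each such $\theta'$ in the dense set. A fine finite net and the uniform Lipschitz bound give $L_t(\theta+v)-L_t(\theta)\le-\kappa t/2$ for all $|v|\ge\epsilon$ and large $t$. Since $\Theta$ is bounded, (3) follows.

By (3), $\int e^{L_t(\theta')-L_t(\theta)}d\eta\ge ct^{-d}$. The integral in the lemma is therefore at most $Ct^de^{-c(\log t)^2}$. The prior $\mu_0$ satisfies the mass condition at every $\theta$, because $\Theta$ is convex with nonempty interior. □

**Lemma 4.** *We have $a_{t+1}=a^*(\theta_t)+\tilde O(1/t)$. In the normal case, the error is $O(1/t)$ on every path on which $\theta_t$ converges.*

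*Proof.* Write $M(a,\mu)=\int M(a,\theta')\,d\mu$. The function $M(\cdot,\mu_t)$ is concave. Because $\mu_t$ concentrates at $\theta$, for large $t$ its Hessian is at most $-c\,\mathrm{Id}$ on a fixed ball around $a^*(\theta)$. We have $M_a(a^*(\theta_t),\theta_t)=0$, and $\theta_t$ is the mean of $\mu_t$. A second-order expansion in the parameter thus bounds the gradient at $a^*(\theta_t)$ by
$$C\int|\theta'-\theta_t|^2e^{C|\theta'|}\,d\mu_t .$$
This is $\tilde O(1/t)$ in the compact case by Lemma 3. It is $O(1/t)$ in the normal case whenever $\theta_t$ converges, since $\mu_t$ is normal with covariance $O(1/t)$. By strong concavity, the maximizer $b$ of $M(\cdot,\mu_t)$ lies within the same order of $a^*(\theta_t)$. In the normal case $a_{t+1}=b$, and we are done.

In the compact case we must also bound experimentation. Here $M_{aa}\le-c\,\mathrm{Id}$ everywhere. Let $M^*(\mu)=\max_aM(a,\mu)$, and let $\tilde{\mathbb E}$ be the agent's subjective expectation given the history through period $t$. Her strategy is at least as good as playing $b$ forever, so
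$$\tfrac c2|a_{t+1}-b|^2\le M^*(\mu_t)-M(a_{t+1},\mu_t)\le\sum_{j\ge1}\delta^j\big(\tilde{\mathbb E}M^*(\mu_{t+j})-M^*(\mu_t)\big). \tag{5}$$
The sequences $M(b,\mu_{t+j})$ and $g_j=M_a(b,\mu_{t+j})$ are subjective martingales. Since $g_0\cdot(a-b)\le0$ for all $a\in A$, strong concavity gives
$$M^*(\mu_{t+j})\le M(b,\mu_{t+j})+\frac{|g_j-g_0|^2}{2c}.$$
The $j$th bracket in (5) is therefore at most $(2c)^{-1}\sum_{i<j}\tilde{\mathbb E}|g_{i+1}-g_i|^2$.

Consider one step from a belief $\mu$ under an action $a$, which we suppress. Let $\varphi=M_a(b,\cdot)$ and $p=\int q_{\theta'}\,d\mu$. The increment of $g$ after outcome $y$ is
$$\frac1{2p(y)}\iint\big(\varphi(\theta')-\varphi(\theta'')\big)\big(q_{\theta'}(y)-q_{\theta''}(y)\big)\,d\mu\,d\mu .$$
Factor the difference of densities into the difference and the sum of their square roots, and use $\iint(\sqrt{q_{\theta'}}+\sqrt{q_{\theta''}})^2d\mu\,d\mu\le4p$. By Cauchy–Schwarz, the expected squared increment is at most
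$$\iint|\varphi(\theta')-\varphi(\theta'')|^2\,\big\|\sqrt{q_{\theta'}}-\sqrt{q_{\theta''}}\big\|_2^2\,d\mu\,d\mu\le C\int|\theta'-\theta|^4\,d\mu .$$
Holding the vector $\theta$ fixed, the last integral is itself a subjective martingale. Hence the right side of (5) is at most $C\sum_jj\delta^j\int|\theta'-\theta|^4d\mu_t=\tilde O(t^{-2})$. □

For the rest of this subsection, let $\theta$ be interior, and put
$$I=I(\theta),\qquad x_t=x_t(\theta)=I^{-1}W_t/(t+1)=\tilde O(t^{-1/2}).$$
Lemmas 3 and 4 give $a_t-a^*(\theta)=\tilde O(t^{-1/2})$, so
$$\sum_{s\le t}I(\theta,a_s)=tI+\tilde O(t^{1/2}). \tag{6}$$

**Lemma 5.** *Let $\eta$ be the image of a positive Lipschitz probability density on an open set $O\subset\mathbb R^k$ under a $C^2$ bi-Lipschitz embedding $\gamma:O\to\Theta$, and let $\theta=\gamma(z_0)$. Let $\Pi$ be the $I$-orthogonal projection onto the range of $J=D\gamma(z_0)$. Then the mean of $\eta_t$ is $\theta+\Pi x_t+\tilde O(1/t)$. In particular,*
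$$\theta_t=\theta+x_t+\tilde O(1/t),\qquad a_{t+1}=a^*(\theta)+Da^*(\theta)x_t+\tilde O(1/t). \tag{7}$$

*Proof.* The case $k=0$, a point mass, is trivial. Otherwise write $v=\gamma(z_0+z)-\theta=Jz+O(|z|^2)$. Choose $K$ such that $|z|>Kr_t$ implies $|v|>r_t$. By Lemma 3, we may condition the posterior on the ball $|z|\le Kr_t$.

On this ball, (4) and (6), or the exact formula in the normal case, give uniformly
$$L_t(\theta+v)-L_t(\theta)=W_t\cdot Jz-\tfrac t2z^\top J^\top IJz+\tilde O(t^{-1/2}).$$
The prior density is constant on the ball up to a factor $1+\tilde O(t^{-1/2})$. Up to such a factor, the posterior density of $z$ is therefore that of a normal distribution conditioned on the ball. This normal distribution has mean $\hat z=(J^\top IJ)^{-1}J^\top W_t/t=o(r_t)$ and covariance $O(1/t)$, so conditioning changes its mean by $O(t^{-10})$. The factor changes the mean by at most $Kr_t\tilde O(t^{-1/2})=\tilde O(1/t)$. Thus the posterior mean of $v$ is $J\hat z+\tilde O(1/t)=\Pi x_t+\tilde O(1/t)$.

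For (7), take $\eta=\mu_0$, let $\gamma$ be the identity on the interior of $\Theta$, and use Lemma 4. □

**Lemma 6.** *We have $\sum_{s<t}x_sx_s^\top=I^{-1}\log t+o(\log t)$, and $\sum_{s<t}x_s\xi^\psi_{s+1}=o(\log t)$ for every $\psi\in\Psi$.*

*Proof.* The second sum is $I^{-1}\hat X_t^\psi=O(\lambda_t)$. For the first, telescoping $W_sW_s^\top/s$ gives
$$\sum_{s=2}^t\frac{W_{s-1}W_{s-1}^\top}{s(s-1)}=\sum_{s\le t}\frac{w_sw_s^\top}s+\sum_{s\le t}\frac{W_{s-1}w_s^\top+w_sW_{s-1}^\top}s-\frac{W_tW_t^\top}t .$$
The last two terms are $O(\lambda_t)$ by typicality for the functions in (a). By (b) and (6), $\sum_{s\le t}w_sw_s^\top=tI+\tilde O(t^{1/2})$, so summation by parts makes the first term $I\log t+O(1)$. Replacing $s(s-1)$ by $s^2$ on the left changes the sum by $O(1)$. Multiplying by $I^{-1}$ on both sides proves the claim. □

*Proof of Lemma 1.* Combine Lemmas 2, 4, and 6 with (7). □

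### A.3 Proof of Theorem 1

For $\psi\in\Psi$, define
$$m_\psi(a)=\int\psi\,q(\cdot|a)\,d\nu,\qquad G_\psi(\theta)=m_\psi(a^*(\theta))-\bar\psi(\theta,a^*(\theta)).$$
The function $G_\psi$ is $C^2$ on the interior of $\Theta$, and $\theta$ is self-confirming if and only if $G_\psi(\theta)=0$ for all $\psi$. At such a point, define $n_\psi\in\mathbb R^d$ by $n_\psi\cdot v=\int\psi\,F_\theta v\,d\nu$. The chain rule gives
$$\nabla G_\psi\cdot v=\int\psi\,(F_\theta-S_\theta)v\,d\nu .$$
Since $\Psi$ determines finite signed measures, $T_\theta$ is the common kernel of the $\nabla G_\psi$. Its $I$-orthogonal complement is thus spanned by the vectors $I^{-1}\nabla G_\psi$. Hence a self-confirming $\theta$ is concealed if and only if
$$n_\psi^\top I^{-1}\nabla G_\chi=0\qquad\text{for all }\psi,\chi\in\Psi. \tag{8}$$
Its order is $d$ minus the rank of the gradients. In particular, each $Z_k$ is Borel.

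*Step 1: Three almost sure facts under the truth.* The variables $\zeta^\psi_s=\psi(y_s)-m_\psi(a_s)$ are $\mathbb P$-martingale differences bounded by one. By the martingale strong law, almost surely for all $\psi,\chi\in\Psi$,
$$\sum_{s\le t}\zeta_s^\psi=o(t), \tag{9}$$
$$\sum_{s<t}G_\chi(\theta_s)\zeta^\psi_{s+1}=O(1)+o\Big(\sum_{s<t}G_\chi(\theta_s)^2\Big). \tag{10}$$

The third fact will let us linearize (10) around a limit that depends on the future. For deterministic interior $\theta'$, let
$$e_s(\theta')=G_\chi(\theta_s)-\nabla G_\chi(\theta')\cdot x_s(\theta'),$$
and let $\hat e_s(\theta')$ be its truncation to $[-s^{-2/3},s^{-2/3}]$. Both are known in period $s$. Let $\mathbb G_j$ be the set of points of $4^{-j}\mathbb Z^d$ in the interior of $\Theta$ with norm at most $j$. For each $\theta'\in\mathbb G_j$, Azuma's maximal inequality shows that
$$\max_{2^j\le t<2^{j+1}}\Big|\sum_{s=2^j}^t\hat e_s(\theta')\zeta^\psi_{s+1}\Big|\le2^{-j/12} \tag{11}$$
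fails with probability at most $2\exp(-2^{j/6}/2)$. The grid has at most $(2j4^j+1)^d$ points. By the Borel–Cantelli lemma, almost surely, for each $\psi$ and $\chi$, (11) holds for all large $j$ and all $\theta'\in\mathbb G_j$.

*Step 2: Proof of (i).* Fix a path that satisfies these three facts and has $\tau_\alpha=\infty$. By Lemma 2, it is $\theta$-typical for some $\theta$. By Lemmas 3 and 4, beliefs concentrate at $\theta$ and $a_t\to a^*(\theta)$. The average of $\psi(y_s)$ converges to $\bar\psi(\theta,a^*(\theta))$ by typicality, and to $m_\psi(a^*(\theta))$ by (9). So $\theta$ is self-confirming, and it is interior by Assumption 3.

Since $G_\chi(\theta)=0$, (7) gives $e_s(\theta)=\tilde O(1/s)$. Near $\theta$, the maps $\theta'\mapsto W_s(\theta')/(s+1)$ are bounded and Lipschitz uniformly in $s$. This is explicit in the normal case and follows from $\sum_{r\le s}h(y_r)=O(s)$ in the compact case. The maps $e_s$ are thus also uniformly Lipschitz near $\theta$.

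For large $j$, pick $\theta^j\in\mathbb G_j$ within $\sqrt d\,4^{-j}$ of $\theta$. Then $|e_s(\theta^j)-e_s(\theta)|\le C4^{-j}$, so the truncation in (11) is inactive at $\theta^j$. The partial sums of $e_s(\theta)\zeta^\psi_{s+1}$ over the $j$th block are therefore at most $2^{-j/12}+C2^{-j}$ in absolute value, and $\sum_se_s(\theta)\zeta^\psi_{s+1}$ converges. Also $\sum_{s<t}G_\chi(\theta_s)^2=O(\log t)$ by Lemma 6. Now (10) gives
$$\sum_{s<t}(\nabla G_\chi\cdot x_s)\,\zeta^\psi_{s+1}=o(\log t). \tag{12}$$

By (7) and a Taylor expansion in the action,
$$\xi^\psi_{s+1}-\zeta^\psi_{s+1}=m_\psi(a_{s+1})-\bar\psi(\theta,a_{s+1})=n_\psi\cdot x_s+\tilde O(1/s).$$
Multiply by $\nabla G_\chi\cdot x_s$ and sum over $s<t$. The left side is $o(\log t)$ by Lemma 6 and (12). The right side is $(n_\psi^\top I^{-1}\nabla G_\chi)\log t+o(\log t)$ by Lemma 6. This proves (8), and hence (i).

*Step 3: A mixture that imitates the truth.* Given a point of $Z_k$, choose $d-k$ functions $G_\chi$ whose gradients are independent there. By the implicit function theorem, in a small neighborhood the gradients remain independent and the common zero set is a $C^2$ Lipschitz graph $\Gamma$ over an open $k$-dimensional ball. For $k=0$ it is a point. We call $\Gamma$ a patch.

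The patch contains every self-confirming parameter in the neighborhood, so countably many patches cover $Z_k$. At each $\theta\in Z_k\cap\Gamma$, the tangent space of $\Gamma$ contains $T_\theta$ and has dimension $k$, so it equals $T_\theta$.

Let $\eta$ be the image on $\Gamma$ of the uniform distribution on the ball. It has the same null sets as $\mathcal H^k$ on $\Gamma$. Let $\mathbb P_\eta=\int\mathbb P_{\theta'}\,d\eta$, where the agent still follows her original strategy. Under $\mathbb P_\eta$, the conditional density of $y_{t+1}$ is $p_{t+1}=\int q_{\theta'}(\cdot|a_{t+1})\,d\eta_t$. We claim that on every $\theta$-typical path with $\theta\in Z_k\cap\Gamma$,
$$H_{t+1}:=\big\|\sqrt{q(\cdot|a_{t+1})}-\sqrt{p_{t+1}}\big\|_2=\tilde O(1/t). \tag{13}$$

By Lemma 3, conditioning $\eta_t$ on $|\theta'-\theta|\le r_t$ changes $\sqrt{p_{t+1}}$ by $O(t^{-5})$ in $L^2$, and changes the mean by $O(t^{-10})$. Let $p$ and $\bar\theta$ be the mixture density and the mean after this conditioning, and suppress the argument $a_{t+1}$. Expand $q_{\theta'}$ around $\bar\theta$. The linear term integrates to zero, so (2) gives
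$$|p/q_{\bar\theta}-1|\le Cr_t^2h^2e^{Cr_th}.$$
Consequently,
$$\|\sqrt p-\sqrt{q_{\bar\theta}}\|_2^2\le\int(p/q_{\bar\theta}-1)^2q_{\bar\theta}\,d\nu=O(r_t^4).$$

By Lemma 5, $\bar\theta=\theta+\Pi x_t+\tilde O(1/t)$, where $\Pi$ is the $I$-orthogonal projection onto $T_\theta$. Let $q^*=q(\cdot|a^*(\theta))$. Using (7), Taylor's theorem in $L^2(\nu)$ gives
$$\sqrt{q_{\bar\theta}}-\sqrt{q_\theta}=\frac{S_\theta\Pi x_t}{2\sqrt{q^*}}+\tilde O(1/t),\qquad\sqrt q-\sqrt{q_\theta}=\frac{F_\theta x_t}{2\sqrt{q^*}}+\tilde O(1/t).$$
Concealment says precisely that $F_\theta=S_\theta\Pi$. This proves (13).

*Step 4: Proof of (ii) and (iii).* We use the following theorem of Kabanov et al. (1977); see also Shiryaev (1996, Chapter VII, Section 6).

> Let $P$ and $P'$ be laws of a sequence of outcomes whose one-step conditional densities $p_t$ and $p_t'$ are positive. If $\sum_t\|\sqrt{p_t}-\sqrt{p'_t}\|_2^2<\infty$ $P'$-almost surely, then $P'\ll P$.

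The theorem localizes. Let $P''$ follow $P'$ as long as the running sum, which is known one period ahead, stays at most $K$, and follow $P$ afterward. Then $P''\ll P$, and $P''$ agrees with $P'$ on the event that the total sum is at most $K$. Let $K\to\infty$, and then exchange the two laws. It follows that $\mathbb P$ and $\mathbb P_\eta$ have the same null sets within $\{\sum_tH_t^2<\infty\}$.

For Borel $B\subset Z_k\cap\Gamma$, let $E_B$ be the set of paths that are $\theta$-typical for some $\theta\in B$. This set is measurable, because that $\theta$ must equal $\lim_t\theta_t$. By (13), $E_B\subset\{\sum_tH_t^2<\infty\}$. By Lemmas 2 and 3, $\mathbb P_{\theta'}(E_B)=\mathbf 1_B(\theta')$.

If $\mathcal H^k(B)=0$, then $\mathbb P_\eta(E_B)=\eta(B)=0$, so $\mathbb P(E_B)=0$. Since $\{\tau_\alpha=\infty,\theta_\infty\in B\}\subset E_B$, summing over a countable cover by patches proves (ii).

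If $\mathcal H^k(B)>0$ and $\tau$ has size $\alpha'<1$, then
$$\mathbb P_\eta(E_B\cap\{\tau=\infty\})\ge(1-\alpha')\eta(B)>0 .$$
Hence this event also has positive $\mathbb P$-probability. Any Borel subset of $Z_k$ of positive $\mathcal H^k$-measure meets some patch in positive measure, which proves (iii). The final assertion follows by taking $B=Z_k$. □

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* Countable sets are $\mathcal H^k$-null for $k\ge1$. By Theorem 1, almost surely on $\{\tau_\alpha=\infty\}$ the limit $\theta$ is tangent. Let $a_\infty=a^*(\theta)$. Since $F_\theta=0$ and $Da^*(\theta)$ is onto, the $C^2$ map $a\mapsto\sqrt{q(\cdot|a)}-\sqrt{q_\theta(\cdot|a)}$ and its derivative vanish at $a_\infty$. By Cauchy–Schwarz and the moment bounds on $u$,
$$|U(a)-M(a,\theta)|\le\|\sqrt q-\sqrt{q_\theta}\|_2\,\|u(\sqrt q+\sqrt{q_\theta})\|_2=O(|a-a_\infty|^2).$$
As $M_a(a_\infty,\theta)=0$, we obtain $U(a)=U(a_\infty)+O(|a-a_\infty|^2)$. Thus $U$ is differentiable at $a_\infty$ with zero gradient, and concavity makes $a_\infty$ a maximizer. Finally, $\sum_{s\le t}|a_s-a_\infty|^2=O(\log t)$ by (7) and Lemma 6. □

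*Proof of Corollary 2.* Conditional on the past, each spell is distributed as a fresh run of the current model. By Theorem 1(iii), a spell with the model that has a tangent parameter lasts forever with a fixed positive probability. Hence almost surely some spell lasts forever. Corollary 1 applies to each of the countably many spells, and so to the last. □

### A.5 Proof of Theorem 2

We work almost surely on $\{\theta_t\to\theta^*\}$. Let $z_t=\theta_t-\theta^*$, $\omega_t=\sum_{s=1}^tz_{s-1}^2$, $a^\circ=a^*(\theta^*)$, and $D=a^{*\prime}(\theta^*)\neq0$. Let $\kappa$ be the ratio of $\sigma^2$ to the prior variance. Normal updating and Lemma 4 give
$$z_t=z_{t-1}+\frac{(\rho-1)z_{t-1}+e_t+\epsilon_t}{t+\kappa},\qquad e_t=O(z_{t-1}^2+1/t).$$
Squaring yields
$$(t+\kappa)z_t^2-(t-1+\kappa)z_{t-1}^2=(2\rho-1)z_{t-1}^2+2z_{t-1}(e_t+\epsilon_t)+\frac{(\epsilon_t+o(1))^2}{t+\kappa}.$$
Sum over periods. By the martingale strong law and the bound on $e_t$, the middle terms sum to $o(\omega_t+\log t)$. By the ordinary strong law and summation by parts, the last terms sum to $(\sigma^2+o(1))\log t$. Hence
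$$t(\omega_{t+1}-\omega_t)=tz_t^2=(2\rho-1)\omega_t+\sigma^2\log t+o(\omega_t+\log t). \tag{14}$$
Let $\bar z_t$ be the average of $z_0,\dots,z_{t-1}$.

Suppose that $\rho<1/2$. For $b,K>0$, solutions of $\omega_{t+1}=(1-b/t)\omega_t+K(\log t)/t$ satisfy $\omega_t\sim(K/b)\log t$. Comparing (14) from above and below with such recursions gives
$$\omega_t\sim\frac{\sigma^2\log t}{1-2\rho}.$$
Then (14) implies $tz_t^2=o(\log t)$, so $t\bar z_t^2=o(\omega_t)$.

Suppose that $1/2<\rho<1$. Then (14) gives $tz_t^2\ge(\sigma^2/2)\log t$ eventually, so $\omega_t/\log t\to\infty$ and $tz_t^2\sim(2\rho-1)\omega_t$. Thus $\omega_t$ is regularly varying with index $2\rho-1$, and $|z_t|$ is regularly varying with index $\rho-1$. Since $z_t-z_{t-1}=O((\log t)/t)=o(|z_t|)$, the sign of $z_t$ is eventually constant. Karamata's summation theorem then gives $\bar z_t\sim z_t/\rho$.

In both cases $\omega_t-t\bar z_t^2\sim c_\rho\omega_t$, where $c_\rho=1$ in the first and $c_\rho=(1-\rho)^2/\rho^2$ in the second. Because $a_s-a^\circ=(D+o(1))z_{s-1}+O(1/s)$,
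$$\sum_{s\le t}(a_s-a^\circ)^2\sim D^2\omega_t,\qquad V_t:=\sum_{s\le t}(a_s-\bar a_t)^2\sim c_\rho D^2\omega_t ,$$
where bars denote averages over the first $t$ periods.

The least-squares slope $\hat\beta_t=\sum_{s\le t}(a_s-\bar a_t)y_s/V_t$ converges to $m'(a^\circ)$. Indeed, the nonlinearity of $m$ contributes $o(1)$ by Cauchy–Schwarz. By the martingale strong law and the law of the iterated logarithm, the noise term in the numerator is
$$\sum_{s\le t}(a_s-a^\circ)\epsilon_s-(\bar a_t-a^\circ)\sum_{s\le t}\epsilon_s=o(\omega_t)+O\big(\sqrt{\omega_t\log\log t}\big)=o(\omega_t).$$

The residual sum of squares of the rival exceeds its minimum by $t(\theta+\beta\bar a_t-\bar y_t)^2+V_t(\beta-\hat\beta_t)^2$. That of the agent's model exceeds its minimum by $t(\theta-\bar y_t)^2$. The two minima differ by $\hat\beta_t^2V_t$. The estimates converge, and both prior densities are positive, continuous, and bounded. Integrating the likelihoods therefore gives
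$$\log\mathrm{BF}_t=\frac{\hat\beta_t^2V_t}{2\sigma^2}-\frac12\log V_t+O(1)\sim\frac{c_\rho\rho^2\omega_t}{2\sigma^2}.$$
Similarly, by the martingale strong law,
$$\Lambda_t=\sum_{s\le t}\frac{(m(a_s)-\theta^*)^2+2(m(a_s)-\theta^*)\epsilon_s}{2\sigma^2}\sim\frac{\rho^2\omega_t}{2\sigma^2}.$$
Substituting the growth rate of $\omega_t$ completes the proof. □

## References

Ba, Cuimin (2022), "Robust model misspecification and paradigm shifts." arXiv:2106.12727.

Besbes, Omar and Assaf Zeevi (2015), "On the (surprising) sufficiency of linear models for dynamic pricing with demand learning." *Management Science*, 61, 723–739.

Bray, Margaret M. and Nathan E. Savin (1986), "Rational expectations equilibria, learning, and model specification." *Econometrica*, 54, 1129–1160.

Cho, In-Koo and Kenneth Kasa (2015), "Learning and model validation." *Review of Economic Studies*, 82, 45–82.

Christopeit, Norbert and Michael Massmann (2018), "Estimating structural parameters in regression models with adaptive learning." *Econometric Theory*, 34, 68–111.

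Darling, Donald A. and Herbert Robbins (1967), "Confidence sequences for mean, variance, and median." *Proceedings of the National Academy of Sciences*, 58, 66–68.

Esponda, Ignacio and Demian Pouzo (2016), "Berk–Nash equilibrium: A framework for modeling agents with misspecified models." *Econometrica*, 84, 1093–1130.

Esponda, Ignacio, Demian Pouzo, and Yuichi Yamamoto (2021), "Asymptotic behavior of Bayesian learners with misspecified models." *Journal of Economic Theory*, 195, 105260.

Foster, Dean P. and H. Peyton Young (2003), "Learning, hypothesis testing, and Nash equilibrium." *Games and Economic Behavior*, 45, 73–96.

Frick, Mira, Ryota Iijima, and Yuhta Ishii (2023), "Belief convergence under misspecified learning: A martingale approach." *Review of Economic Studies*, 90, 781–814.

Fudenberg, Drew and Giacomo Lanzani (2023), "Which misspecifications persist?" *Theoretical Economics*, 18, 1271–1315.

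Fudenberg, Drew, Giacomo Lanzani, and Philipp Strack (2021), "Limit points of endogenous misspecified learning." *Econometrica*, 89, 1065–1098.

Fudenberg, Drew and David K. Levine (1993), "Self-confirming equilibrium." *Econometrica*, 61, 523–545.

Gagnon-Bartsch, Tristan, Matthew Rabin, and Joshua Schwartzstein (2020), "Channeled attention and stable errors." Working paper.

Heidhues, Paul, Botond Kőszegi, and Philipp Strack (2021), "Convergence in models of misspecified learning." *Theoretical Economics*, 16, 73–99.

Kabanov, Yuri M., Robert Sh. Liptser, and Albert N. Shiryaev (1977), "On the question of absolute continuity and singularity of probability measures." *Mathematics of the USSR-Sbornik*, 33, 203–221.

Kaji, Tetsuya, Michihiro Kandori, and Yuichi Yamamoto (2026), "Persistent misperception with correctly specified models, Part I: General smooth policy." arXiv:2611.39026.

Lai, Tze Leung and Herbert Robbins (1979), "Adaptive design and stochastic approximation." *Annals of Statistics*, 7, 1196–1221.

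Lai, Tze Leung and Herbert Robbins (1981), "Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56, 329–360.

Shiryaev, Albert N. (1996), *Probability*, second edition. Springer.
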